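# Saturation of the $L_1$-wavelet method for nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L_1$-wavelet estimator of Zhou and Zhu is a median weighted by a wavelet reproducing kernel. Its published uniform rate is $n^{-1/3}$, up to logarithms. We show that a cusp of the error density at the median limits how far this rate can be improved. Let the design have gaps $O(1/n)$, and let the error density be proportional to $\exp(-|x|^\beta)$, where $\beta>0$ is not an even integer. For every continuous, compactly supported orthonormal scaling function, and every smooth regression function that is non-constant on a given interior interval, the uniform error there is at least of order $(\log n/n)^{(1+\beta)/(3+2\beta)}$. This holds at every resolution level $m$ with $m\to\infty$ and $n2^{-m}\to\infty$, even a data-driven one. The order is attained by wavelets with enough vanishing moments. If the error density is only assumed continuous and positive near the median, the exponent $1/3$ cannot be improved, even for a straight line. The main step is to prove that no such wavelet kernel annihilates a non-polynomial homogeneous function of positive degree centred at the point of estimation, on any interval of points.

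**MSC:** 62G08; 62G20; 42C40

**Keywords:** $L_1$-wavelet; Nonparametric regression; Lower bound; Saturation; Refinable function

## 1 Introduction

Suppose that a function $g$ on $[0,1]$ is observed through
$$y_i=g(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $0\le t_1\le\dots\le t_n\le1$ are fixed and the errors are i.i.d. with median zero.

Estimators based on absolute deviations need no moments of the errors, and several are known to be rate optimal. Truong [1] proved this for local medians and Lipschitz functions. Chaudhuri [2] treated local polynomial quantile estimators at a point. Guerre and Sabbah [3] showed that, for a random design and a positive Lipschitz conditional density, these estimators attain Stone's uniform rate [4] at every Hölder smoothness. In the negative direction, Arias-Castro and Donoho [5] obtained lower bounds for median filters applied to discontinuous signals.

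Among wavelet methods, Antoniadis et al. [6] introduced linear regression smoothers based on the reproducing kernel. Giné and Nickl [7] found the exact uniform order of the stochastic error of the analogous density estimator. Brown et al. [8] obtained adaptive optimal rates by thresholding the wavelet transform of bin medians, for error densities with three bounded derivatives near zero. Zhou and Zhu [9] used the reproducing kernel directly as the weight in an $L_1$ criterion, assuming only a continuous positive error density near zero. At resolution level $m$, their bias bound is never smaller than $2^{-m}$, so their rate is at best $n^{-1/3}$ up to logarithms. Wavelet kernels can reproduce polynomials of any prescribed degree, so one might expect much better rates for smooth $g$. Minimax lower bounds do not exclude this, and we know of no lower bound specific to this estimator.

We determine the best rate of the estimator when the error distribution has a power-type singularity at its median. The lower bound holds separately for each smooth non-constant $g$ and each continuous, compactly supported orthonormal scaling function. For Laplace errors, which make the $L_1$ criterion a weighted log-likelihood, the limit is $(\log n/n)^{2/5}$, even if $g(t)=t$. For sharper symmetric cusps, all of these wavelets lose a power of $n$ to the ordinary running median.

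The difficulty is to exclude cancellation in the bias. A symmetric error law has an odd singularity in its distribution function, and every even convolution kernel removes it. We prove that none of the wavelet kernels does. We use the subdivision matrices of [10, 11] and the principle that a finite-dimensional space of relations, if preserved by invertible maps, is preserved by the group they generate. The closest earlier result known to us is that of Feng and Käenmäki [12]: compact algebraic surfaces contain no non-trivial self-affine sets. It does not apply here, because our relation is an indefinite bilinear one involving a fractional integral. Our use of a companion matrix together with a rank-one perturbation of the identity recalls hypergeometric monodromy [13].

Section 2 defines the estimator. Section 3 states the results, and Sect. 4 contains the proofs.

## 2 $L_1$-Wavelet estimation

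Let $\phi$ be a real, continuous, compactly supported scaling function with orthonormal integer translates and $\int\phi=1$. We recall some standard facts [14]. After an integer translation, $\phi$ is supported in $[0,N]$, with $N$ odd, and
$$\phi(x)=\sum_{j=0}^Nc_j\phi(2x-j),\qquad c_0c_N\ne0 .$$
The polynomial $H(z)=\sum_jc_jz^j$ satisfies
$$H(1)=2,\qquad H(z)H(1/z)+H(-z)H(-1/z)=4. \tag{2.1}$$
The reproducing kernels are
$$E(t,s)=\sum_k\phi(t-k)\phi(s-k),\qquad E_m(t,s)=2^mE(2^mt,2^ms).$$
The kernel $E$ is bounded, vanishes for $|t-s|\ge N$, and satisfies $\int E(t,s)\,ds=1$. We say that it *reproduces degree $l$* if $\int E(t,s)s^j\,ds=t^j$ for $0\le j\le l$. Daubechies wavelets with $l+1$ vanishing moments have this property.

Let $A_1,\dots,A_n$ be intervals partitioning $[0,1]$, with $t_i\in A_i$. The estimator of [9] is
$$\hat g_m(t)\in\operatorname*{argmin}_{a\in\mathbb R}\sum_{i=1}^nw_i(t)|y_i-a|,\qquad w_i(t)=\int_{A_i}E_m(t,s)\,ds. \tag{2.2}$$

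Fix a compact interval $I\subset(0,1)$ of positive length, and write $\|\cdot\|_I$ for the supremum norm on $I$. For $t\in I$ and large $m$, the weights sum to one, so a minimizer exists. Our statements hold simultaneously for all choices of minimizers. The weights may be negative, so the criterion need not be convex. We therefore do not use the results of [9], whose proofs rest on convexity.

## 3 Asymptotic properties

We use the following conditions.

(A1) The errors are i.i.d. with distribution function $F$, where $F(0)=1/2$ and $F$ has a continuous positive density $f$ near $0$.

(A2) The scaling function $\phi$ is as in Sect. 2.

(A3) $\max_i|A_i|=O(1/n)$.

(A4) There are a number $r\ge1$, a polynomial $\Pi$, and a real function
$$\kappa(x)=\kappa_+x_+^r+\kappa_-x_-^r,\qquad x_\pm=\max(\pm x,0), \tag{3.1}$$
which is not a polynomial, such that
$$\frac{F(hx)-\Pi(hx)}{\omega(h)}\to\kappa(x)\qquad(h\downarrow0)$$
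uniformly for bounded $x$. Here $\omega$ is continuous, strictly increasing and regularly varying of index $r$ at $0$, with $\omega(0)=0$.

*Remark 3.1* Conditions (A1)–(A3) belong to the setting of [9]. The basic case of (A4) is $F(x)=\Pi(x)+\kappa(x)+o(|x|^r)$, with $\omega(h)=h^r$. No tail condition is imposed.

Under (A4), put $\bar r=\lfloor r\rfloor+1$. For large $n$, define $h_n$ and $\rho_n$ by
$$\rho_n=\omega(h_n)=\sqrt{\frac{\log n}{nh_n}} .$$
If $\omega(h)=h^r$, then $\rho_n=(\log n/n)^{r/(2r+1)}$.

**Theorem 3.1** *Suppose that* (A1)–(A4) *hold and $g\in C^{\bar r}[0,1]$.*

(i) (*Lower bound*) *If $g$ is not constant on $I$, there are $c>0$ and $m_0$ such that*
$$P\Big\{\min_{m_0\le m\le\log_2n-m_0}\|\hat g_m-g\|_I\ge c\rho_n\Big\}\to1 .$$

(ii) (*Rate of convergence*) *If $E$ reproduces degree $\lfloor r\rfloor$ and $2^{-m}\asymp h_n$, then $\|\hat g_m-g\|_I=O_p(\rho_n)$.*

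*Remark 3.2* The minimum in (i) is inside the probability. The bound therefore covers every random level $\hat m$ for which $\hat m\to\infty$ and $n2^{-\hat m}\to\infty$ in probability, including one chosen with knowledge of $g$ and $F$.

*Remark 3.3* If $f(x)\propto\exp(-|x|^\beta)$, then
$$F(x)=\tfrac12+f(0)x-\frac{f(0)}{1+\beta}\operatorname{sign}(x)|x|^{1+\beta}+O(|x|^{1+2\beta}).$$
Unless $\beta$ is an even integer, (A4) holds with $r=1+\beta$. The best rate over all wavelets satisfying (A2), at each smooth $g$ that is non-constant on $I$, is then exactly
$$(\log n/n)^{(1+\beta)/(3+2\beta)} .$$
For Laplace errors the exponent is $2/5$, although the local polynomial estimators in [3] have no such limit.

The exception for even $\beta$ is necessary. In that case $F$ is smooth. Taylor's formula and Lemma 4.1 then give the rate $(\log n/n)^{l/(2l+1)}$ for every integer $l\ge1$ such that $g\in C^l$ and $E$ reproduces degree $l-1$.

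*Remark 3.4* For $0<\beta<1$, the exponent above is less than $2/5$. By contrast, the running median with weights $|A_i\cap[t-h,t+h]|/(2h)$ attains $(\log n/n)^{2/5}$ on $I$, under (A3), for every $g\in C^2$ and every symmetric law satisfying (A1). We verify this at the end of Sect. 4.

The next result determines what is possible under the error assumption of [9] alone.

**Theorem 3.2** (Sharpness of the exponent $1/3$)

(i) *Suppose that* (A1)–(A3) *hold, $g\in C^1[0,1]$, and $E$ reproduces degree one. There are levels $m_n$, depending on $F$, $g$ and $\phi$, such that*
$$\|\hat g_{m_n}-g\|_I=o_p\{(\log n/n)^{1/3}\}.$$

(ii) *For every positive sequence $\lambda_n\to0$, there is an error law satisfying* (A1), *with mean zero and a continuous compactly supported density, that has the following property. Whenever* (A2)–(A3) *hold and $g\in C^2[0,1]$ is not constant on $I$, there is $m_0$ such that*
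$$P\Big\{\min_{m_0\le m\le\log_2n-m_0}\|\hat g_m-g\|_I\ge\lambda_n(\log n/n)^{1/3}\Big\}\to1 .$$

Both lower bounds come from a property of the kernel.

**Theorem 3.3** (Non-cancellation) *Suppose that* (A2) *holds. Let $\kappa$ be a non-polynomial function of the form* (3.1), *with any $r>0$, and let $Q$ be a polynomial in two variables. Then*
$$x\mapsto\int E(x,y)\{\kappa(x-y)-Q(x,y)\}\,dy$$
*does not vanish identically on any interval.*

*Remark 3.5* For odd $\kappa$ and $Q=0$, this function has period one and mean zero, because $E(x,y)=E(y,x)$. Thus averaging over $x$ cannot prove the theorem in the case needed for symmetric errors.

## 4 Technical proofs

We first establish five lemmas. The first reduces the estimation error to a deterministic bias, and the others lead to Theorem 3.3. Positive constants $c,C$ may change from line to line and do not depend on $n$, $m$ or $t$. Put
$$h=2^{-m},\qquad \delta_m=\sqrt{\frac{2^m\log n}{n}},\qquad B_m(t)=\int E_m(t,s)F\{g(t)-g(s)\}\,ds-\frac12 .$$
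For $t\in I$, large $m$ and $2^m\le n$, conditions (A2)–(A3) give
$$\sum_iw_i=1,\qquad\sum_i|w_i|\le C,\qquad\max_i|w_i|\le\frac C{nh},\qquad w_i=0\ \text{ if }|t_i-t|>Ch. \tag{4.1}$$

**Lemma 4.1** *Suppose that* (A1)–(A3) *hold and $g$ is Lipschitz. There are $m_0$ and $\delta_*>0$ such that, with probability tending to one,*
$$c|B_m(t)|-C\delta_m\le|\hat g_m(t)-g(t)|\le C\{|B_m(t)|+\delta_m\}$$
*for all $t\in I$ and all $m\ge m_0$ with $\delta_m\le\delta_*$.*

*Proof* For $\gamma\in\mathbb R^n$, let
$$Z_\gamma=\sup_y\Big|\sum_i\gamma_i\big(1\{y_i\le y\}-P(y_i\le y)\big)\Big|.$$
Symmetrization, followed by Doob's inequality after ordering the $y_i$, gives $\mathbb EZ_\gamma\le4\|\gamma\|_2$. The bounded differences inequality [15] then gives
$$P\{Z_\gamma>(4+\sqrt{2\log n})\|\gamma\|_2\}\le n^{-4}. \tag{4.2}$$
Apply this to the vectors $\gamma_i=2^m\int_{A_i}\phi(2^ms-k)\,ds$, for $1\le2^m\le n$ and $k\in\mathbb Z$. Only $O(n)$ of them are nonzero, and they satisfy $\|\gamma\|_2^2\le C2^m/n$. Each vector $(w_i(t))_i$ is a combination of at most $N$ of them, with bounded coefficients.

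Write $\Delta_i=g(t)-g(t_i)$ and
$$\psi(a)=\sum_iw_i1\{y_i\le g(t)+a\}-\tfrac12,\qquad\mu(a)=\mathbb E\psi(a)=\sum_iw_iF(a+\Delta_i)-\tfrac12 .$$
We have shown that, with probability tending to one, $\sup_a|\psi(a)-\mu(a)|\le C\delta_m$ for all $t$ and $m$ under consideration. We work on this event.

The increment of the criterion (2.2) from $g(t)$ to $g(t)+a$ is $2\int_0^a\psi$. In particular, $\hat a=\hat g_m(t)-g(t)$ always satisfies
$$\psi(\hat a-)\le0\le\psi(\hat a). \tag{4.3}$$
By (4.1) and the continuity of $f$, there is $a_0>0$ such that $f(0)/2\le\mu'\le2f(0)$ on $[-a_0,a_0]$ for large $m$. Since $|\int_0^a\{F(x+\Delta)-F(x)\}\,dx|\le|\Delta|$, for $|a|\ge a_0$ we have
$$\int_0^a\psi\ge\int_0^a(F-\tfrac12)-Ch-C\delta_m|a|\ge c|a|-Ch-C\delta_m|a|>0,$$
provided $m_0$ is large and $\delta_*$ is small. Hence $|\hat a|<a_0$, and (4.3) gives $|\mu(\hat a)|\le C\delta_m$. Finally, $\mu(0)=B_m(t)+O(1/n)$ by (A3). The bounds on $\mu'$ complete the proof. □

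In the remaining lemmas we assume only (A2). For a sequence $a=(a_k)_{k\in\mathbb Z}$, write
$$a*\phi=\sum_ka_k\phi(\cdot-k),\qquad[a]_l=(a_l,a_{l-1},\dots,a_{l-N+1})^T,\qquad(Ra)_j=\sum_ka_kc_{j-2k}.$$
Then $(a*\phi)(x/2)=(Ra*\phi)(x)$, and there are real $N\times N$ matrices $T_0,T_1$ such that
$$[Ra]_{2l+\iota}=T_\iota[a]_l,\qquad\iota=0,1 .$$
For $p=(p_0,\dots,p_{N-1})^T\in\mathbb C^N$, put
$$v_p(x)=\sum_{j=0}^{N-1}p_j\phi(x+j),\qquad0\le x\le1.$$
Let $e=(1,0,\dots,0)^T$, and let $S$ be the invertible companion matrix given by
$$Sp=\Big(c_0^{-1}\sum_{l=1}^N(-1)^{l-1}c_lp_{l-1},\ p_0,\dots,p_{N-2}\Big)^T .$$
The vectors $e,Se,\dots,S^{N-1}e$ form a basis.

The next lemma collects essentially classical facts; see [16] for (ii) and [14, Theorem 8.1.4] for the argument in (iii).

**Lemma 4.2**

(i) *$T_0$ and $T_1$ are invertible, and $T_1=ST_0$.*

(ii) *If $v_p=0$, then $p=0$.*

(iii) *$S$ has an eigenvalue whose modulus is not one.*

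*Proof* (i) Let $a$ be supported in $[1-N,0]$, and let $b=Ra$. In terms of generating Laurent polynomials, $b(z)=H(z)a(z^2)$, so $H(-z)b(z)$ is even. The vanishing of its coefficient of $z$ says that $[b]_1=S[b]_0$. Thus $T_1=ST_0$.

If $T_0[a]_0=0$, then $[b]_0=[b]_1=0$. Hence $b=b^-+b^+$, with supports in $[2-2N,-N]$ and $[2,N]$. The products $H(-z)b^\pm(z)$ have disjoint sets of exponents, so both are even:
$$H(-z)b^\pm(z)=H(z)b^\pm(-z).$$
By (2.1), $H(z)$ and $H(-z)$ are coprime. Thus $H$ divides $b^\pm$, whose exponents differ by at most $N-2$. It follows that $b=0$ and $a=0$.

(ii) Since $v_p((x+\iota)/2)=v_{T_\iota p}(x)$, the space $\{p:v_p=0\}$ is invariant under $T_0,T_1$, and hence under $S^{\pm1}$. For $p$ in this space, define $a$ by $[a]_l=S^lp$ for $l\in\mathbb Z$. Then $a*\phi=0$ on $\mathbb R$, and orthonormality gives $a=0$.

(iii) The eigenvalues of $S$ are $-1/z$, where $H(z)=0$. If all have modulus one, then $z^NH(1/z)=H(z)$, since $H$ is real and $H(1)\ne0$. Now (2.1) becomes $H(z)^2-H(-z)^2=4z^N$. The even and odd parts of $H$ must therefore be monomials, so $H(z)=1+z^N$. This gives $\phi=N^{-1}1_{[0,N]}$ almost everywhere, contrary to continuity. □

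Fix $r>0$. Let $\mathcal O$ be the ring of functions that are holomorphic in the upper half-plane and continuous on its closure in $\mathbb C$. By Schwarz reflection, a nonzero member of $\mathcal O$ vanishes on no real interval. Its field of fractions $\mathbb F$ therefore embeds in the ring $\mathcal C$ of continuous complex functions on dense open subsets of $[0,1]$, where functions that agree on such a subset are identified. Define
$$\Phi(x)=\int\phi(s)(x-s)_+^r\,ds,\qquad\Omega(z)=\int\phi(s)(z-s)^r\,ds,$$
with $0\le\arg(z-s)\le\pi$. Then $\Omega\in\mathcal O$, and with $\tau=2^{-r-1}$,
$$\Phi=0\text{ on }(-\infty,0],\qquad\Phi=\Omega\text{ on }[N,\infty),\qquad(a*\Phi)(x/2)=\tau(Ra*\Phi)(x) \tag{4.4}$$
for finitely supported $a$. On $[0,1]$, put
$$u_p(x)=\sum_{j=0}^{N-1}p_j\Phi(x+j).$$
Note that $u_e\ne0$. Otherwise, convolution with $x_+^{\lfloor r\rfloor+1-r}$ would show that an iterated integral of $\phi$ vanishes on $[0,1]$, contrary to Lemma 4.2(ii).

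Let
$$\mathcal V=\{v_p:p\in\mathbb C^N\},\qquad\mathcal W=\{u_p+\alpha:p\in\mathbb C^N,\ \alpha\in\mathcal O\}.$$
Let $X\subset\mathcal C$ be the $\mathbb F$-span of $\mathcal V$, $\mathcal W$ and the products $vu$ with $v\in\mathcal V$, $u\in\mathcal W$. It has finite dimension over $\mathbb F$. Define
$$\mathcal T_\iota\chi(x)=\chi((x+\iota)/2),\qquad\iota=0,1.$$

**Lemma 4.3**

(i) *Each $\mathcal T_\iota$ is a bijection of $X$ that maps $\mathcal O$, $\mathbb F$, $\mathcal V$ and $\mathcal W$ onto themselves. Every $\mathcal U$ in the group generated by $\mathcal T_0,\mathcal T_1$ satisfies $\mathcal U(vu)=(\mathcal Uv)(\mathcal Uu)$ for $v\in\mathcal V$, $u\in\mathcal W$. No nonzero member of $X$ vanishes on an interval.*

(ii) *Put $\mathcal S=\mathcal T_1\mathcal T_0^{-1}$, $\mathcal G=\mathcal S\mathcal T_1(\mathcal T_0\mathcal S)^{-1}$ and $G=ST_1(T_0S)^{-1}$. Then $\mathcal G$ fixes every member of $\mathbb F$, and there is $\ell\in\mathbb R^N$ such that, for all $p\in\mathbb C^N$ and $\alpha\in\mathcal O$,*
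$$Gp=p+(\ell^Tp)e,\qquad\mathcal Gv_p=v_{Gp},\qquad\mathcal G(u_p+\alpha)=u_p+\alpha+(\ell^Tp)u_e . \tag{4.5}$$

*Proof* (i) The map $z\mapsto(z+\iota)/2$ is an automorphism of the upper half-plane. Hence $\mathcal T_\iota$ is an automorphism of $\mathcal O$ and of $\mathbb F$. By the refinement equation and (4.4),
$$\mathcal T_\iota v_p=v_{T_\iota p},\qquad\mathcal T_\iota u_p\in\tau u_{T_\iota p}+\mathcal O. \tag{4.6}$$
Since $T_\iota$ is invertible, $\mathcal T_\iota$ maps $\mathcal V$, $\mathcal W$, and therefore $X$, onto themselves. It is semilinear with respect to an automorphism of $\mathbb F$, so finite dimension implies that it is injective on $X$.

The product rule is clear for $\mathcal T_\iota$, and follows for its inverse by applying $\mathcal T_\iota$ to both sides. A member of $X$ that vanishes on a dyadic interval is annihilated by a product of the $\mathcal T_\iota$, and so is zero.

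(ii) On $\mathbb F$ we have $\mathcal S\alpha=\alpha(\cdot+1)$. Both $\mathcal S\mathcal T_1$ and $\mathcal T_0\mathcal S$ send $\alpha$ to $\alpha(\cdot/2+1)$, so $\mathcal G$ fixes $\mathbb F$.

For any sequence $a$, the vectors $S[a]_0$ and $[a]_1$ can differ only in their first coordinate. Define $D(a)$ by $S[a]_0=[a]_1+D(a)e$. We claim that, for finitely supported $a$,
$$\mathcal S\big((a*\Phi)|_{[0,1]}\big)=(a*\Phi)(\cdot+1)+D(a)u_e\quad\text{on }[0,1]. \tag{4.7}$$
If $a=Rb$, then $D(a)=0$, and (4.7) follows by applying $\mathcal S\mathcal T_0=\mathcal T_1$ to $\tau^{-1}(b*\Phi)|_{[0,1]}$. Next let $a$ be the unit sequence at $k$.

- If $k\le-N$, then $D(a)=0$ and $a*\Phi=\Omega(\cdot-k)$ on $[0,2]$, so (4.7) holds.
- If $k=1$, then $D(a)=-1$ and both sides of (4.7) are zero.
- If $k\ge2$, every term is zero.

Since $T_0$ is onto, the sequences just considered span all finitely supported sequences. This proves (4.7).

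Given $p$, choose a finitely supported $a$ with $[a]_0=p$ and $[a]_1=Sp$. Set $Y=a*\Phi$ and $b_k=(Ra)_{k+1}$. Then $[b]_0=T_1p$ and $[b]_1=T_0Sp$, so
$$(ST_1-T_0S)p=D(b)e .$$
By (4.7), $\mathcal T_0\mathcal Su_p=Y(\cdot/2+1)$. Also $Y((x+1)/2)=\tau(b*\Phi)(x)$, so (4.7) gives $\mathcal S\mathcal T_1u_p=Y(\cdot/2+1)+\tau D(b)u_e$. Thus there is a real vector $\ell_0$ with
$$ST_1-T_0S=e\ell_0^T,\qquad(\mathcal S\mathcal T_1-\mathcal T_0\mathcal S)(u_p+\alpha)=\tau(\ell_0^Tp)u_e .$$
By (4.6), $(\mathcal T_0\mathcal S)^{-1}u_p\in\tau^{-1}u_{(T_0S)^{-1}p}+\mathcal O$. Hence (4.5) holds with $\ell^T=\ell_0^T(T_0S)^{-1}$. □

From now on, $p_k$ and $\ell_k$ denote vectors, and $|\cdot|$ is the Euclidean norm.

**Lemma 4.4** *There are elements $\mathcal U_k$ of the group in Lemma 4.3, unit vectors $\ell_k\in\mathbb R^N$, vectors $p_k\in\mathbb R^N$ and functions $\beta_k\in\mathcal O$ such that*
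$$\mathcal U_kv_p=v_p+(\ell_k^Tp)v_{p_k},\qquad\mathcal U_k(u_p+\alpha)=u_p+\alpha+(\ell_k^Tp)(u_{p_k}+\beta_k) \tag{4.8}$$
*for all $p\in\mathbb C^N$ and $\alpha\in\mathcal O$. Moreover, $|p_k|\to\infty$ and $p_k/|p_k|\to p_*$, where $u_{p_*}\notin\mathbb F$.*

*Proof* Let $\mathcal N$ be the sum of the generalized eigenspaces of $S$ for eigenvalues of modulus one. Suppose that $G$ is the identity on a subspace invariant under $T_0$ and $T_1$. On that subspace, $S^2=T_0ST_0^{-1}$. The spectrum of $S$ there is a finite set of nonzero numbers closed under squaring, so the subspace lies in $\mathcal N$. By Lemma 4.2(iii), it follows that $\ell\ne0$.

The space $\mathcal Z=\{p:u_p\in\mathbb F\}$ is invariant under $T_0,T_1$, by (4.6). Since $\mathcal G$ fixes $\mathbb F$ and $u_e\ne0$, (4.5) gives $\ell^Tp=0$ on $\mathcal Z$. Thus $G$ is the identity on $\mathcal Z$, and $\mathcal Z\subset\mathcal N$. Put
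$$d=\det S=\det G=1+\ell^Te .$$

*Case 1: $|d|\ne1$.* For every $k\in\mathbb Z$, the formulas (4.5) hold for $G^k$ and $\mathcal G^k$, with $\ell$ multiplied by $(d^k-1)/(d-1)$. Let $k\to\infty$ if $|d|>1$, and $k\to-\infty$ otherwise. Along a subsequence we obtain (4.8), with $\beta_k=0$ and $p_*=\pm e$. Since $\ell^Te\ne0$, we have $p_*\notin\mathcal Z$.

*Case 2: $|d|=1$.* Take $\mathcal U_k=\mathcal S^k\mathcal G\mathcal S^{-k}$. By (4.6), $\mathcal S^ku_p\in u_{S^kp}+\mathcal O$. Hence (4.8) holds with
$$\ell_k^T=\frac{\ell^TS^{-k}}{|\ell^TS^{-k}|},\qquad p_k=|\ell^TS^{-k}|\,S^ke .$$
By Lemma 4.2(iii) and $|d|=1$, the matrix $S$ has eigenvalues both inside and outside the unit circle. Since $e,\dots,S^{N-1}e$ is a basis and $S^kS^je=S^jS^ke$, we have $|S^ke|\ge c\|S^k\|$. Thus $|S^ke|$ grows exponentially both as $k\to\infty$ and as $k\to-\infty$.

By the Jordan decomposition, the nonzero orbit $\ell^TS^{-k}$ cannot tend to zero in both directions. So there is a subsequence, with $|k|\to\infty$, along which $|p_k|\to\infty$ and $p_k/|p_k|$ converges to a unit vector $p_*$. The spectral projection of $S^ke$ onto $\mathcal N$ grows at most polynomially. The projection of $p_*$ is therefore zero, and $p_*\notin\mathcal Z$. □

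Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb C^N$.

**Lemma 4.5** *For any $\alpha_0,\dots,\alpha_{N-1}\in\mathcal O$, the function $\sum_jv_{e_j}(u_{e_j}+\alpha_j)$ vanishes on no subinterval of $[0,1]$.*

*Proof* Otherwise the sum is zero in $X$, by Lemma 4.3(i). Apply $\mathcal U_k$, expand by (4.8), and subtract the original relation. Since $\ell_k$ is a real unit vector, we obtain
$$v_{p_k+\ell_k}(u_{p_k}+\beta_k)+v_{p_k}(u_{\ell_k}+\gamma_k)=0,\qquad\gamma_k=\sum_j(\ell_k^Te_j)\alpha_j . \tag{4.9}$$

By Lemmas 4.2(ii) and 4.3(i), $v_{p_*}$ is invertible in $\mathcal C$. As $u_{p_*}\notin\mathbb F$, the functions $v_{p_*}u_{p_*}$ and $v_{p_*}$ are linearly independent over $\mathbb F$. Choose an $\mathbb F$-linear map $\Lambda:X\to\mathbb F^2$ sending them to $(1,0)$ and $(0,1)$.

Choose $\zeta$ in the open upper half-plane that is not a pole of any $\Lambda(v_{e_i})$ or $\Lambda(v_{e_i}u_{e_j})$. Define a bilinear map $\Lambda_\zeta:\mathbb C^N\times\mathbb C^{N+1}\to\mathbb C^2$ by
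$$\Lambda_\zeta\big(p,(q,y)\big)=\Lambda(v_pu_q)(\zeta)+y\,\Lambda(v_p)(\zeta).$$
With $\xi_k=(p_k,\beta_k(\zeta))$, relation (4.9) gives
$$\Lambda_\zeta(p_k+\ell_k,\xi_k)+\Lambda_\zeta\big(p_k,(\ell_k,\gamma_k(\zeta))\big)=0 .$$
Here $(\ell_k,\gamma_k(\zeta))$ is bounded and $|\xi_k|\ge|p_k|\to\infty$. Along a subsequence, $\xi_k/|\xi_k|\to(sp_*,y)$ with $(s,y)\ne(0,0)$. Dividing by $|p_k||\xi_k|$ and passing to the limit yields
$$0=\Lambda_\zeta\big(p_*,(sp_*,y)\big)=(s,y),$$
a contradiction. □

We now prove the theorems, beginning with the result on the kernel.

*Proof of Theorem 3.3* Since $E(x+1,y+1)=E(x,y)$, it suffices to consider subintervals of $[0,1]$. There the function in the theorem equals
$$\sum_{j=0}^{N-1}\phi(x+j)\{(\kappa*\phi)(x+j)-Q_j(x)\},$$
where $Q_j(x)=\int\phi(y+j)Q(x,y)\,dy$ is a polynomial. The boundary value of $z^r$ on the real line is $x_+^r+\exp(\mathrm i\pi r)x_-^r$. Consequently,
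$$\kappa*\phi=\{\kappa_+-\kappa_-\exp(-\mathrm i\pi r)\}\Phi+\kappa_-\exp(-\mathrm i\pi r)\,\Omega .$$
The coefficient of $\Phi$ vanishes only if $\kappa=0$, or if $r$ is an integer and $\kappa_-=(-1)^r\kappa_+$. In both cases $\kappa$ is a polynomial. We may therefore divide by this coefficient and apply Lemma 4.5. □

*Proof of Theorem 3.1* Regular variation gives $h^{\bar r}=o(\omega(h))$. In particular, for large $n$,
$$1/h_n\ge(n/\log n)^{1/(2\bar r+1)}. \tag{4.10}$$

(i) *Step 1: the bias.* Choose $t^*$ in the interior of $I$ with $g'(t^*)\ne0$. Put $t^{(m)}=h\lfloor t^*/h\rfloor$, and write
$$t=t^{(m)}+hx,\qquad s=t^{(m)}+hy,\qquad0\le x\le1,\quad|x-y|\le N .$$
Uniformly in this range, $\{g(t)-g(s)\}/h\to g'(t^*)(x-y)$. Apply (A4), and expand the $C^{\bar r}$ function $\Pi\{g(t)-g(s)\}$ about $(t^{(m)},t^{(m)})$. This gives
$$F\{g(t)-g(s)\}-\tfrac12=Q_m(x,y)+\omega(h)\{\tilde\kappa(x-y)+o(1)\},$$
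where $Q_m$ is a polynomial of degree less than $\bar r$, and $\tilde\kappa(x)=\kappa(g'(t^*)x)$ is again a non-polynomial function of the form (3.1). Hence
$$\frac{B_m(t^{(m)}+hx)}{\omega(h)}=\int E(x,y)\Big\{\tilde\kappa(x-y)+\frac{Q_m(x,y)}{\omega(h)}\Big\}\,dy+o(1).$$
The functions $\int E(x,y)Q(x,y)\,dy$ with $\deg Q<\bar r$ form a finite-dimensional, hence closed, subspace of $C[0,1]$. By Theorem 3.3, $\int E(x,y)\tilde\kappa(x-y)\,dy$ is at positive distance from it. Thus, for all large $m$,
$$\|B_m\|_I\ge c\,\omega(2^{-m}). \tag{4.11}$$

*Step 2: coarse levels.* If $h\ge Kh_n$ with $K\ge1$, then $\omega(h)\ge\rho_n$ and $\delta_m\le\rho_n/\sqrt K$. Fix $K$ large. By Lemma 4.1 and (4.11), with probability tending to one, $\|\hat g_m-g\|_I\ge c\rho_n$ for all these levels with $m\ge m_0$.

*Step 3: fine levels.* Let $h<Kh_n$ and $m\le\log_2n-m_0$. By (4.1), there are at least $c/h$ points $t\in I$ whose index sets $\{i:w_i(t)\ne0\}$ are disjoint. At least half of these sets have at most $Cnh$ elements; retain the corresponding points. At each retained point, Cauchy–Schwarz and (4.1) give
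$$\sigma^2:=\sum_iw_i^2\asymp\frac1{nh},\qquad W:=\max_i|w_i|\le C\sigma^2 .$$
Let $\theta\in(0,1)$ be a constant to be chosen, and put
$$U=\sum_i|w_i|\,1\{|y_i-g(t)|\le\theta\rho_n\}.$$
By (4.3), the inequality $|\hat g_m(t)-g(t)|\le\theta\rho_n$ implies $|\psi(0)|\le U$. We bound $P\{|\psi(0)|>U\}$ from below.

For $w_i\ne0$ and large $m$, we have $F(\Delta_i)\in[1/4,3/4]$. For any set $J$ of such indices, put
$$Z_J=\sum_{i\in J}w_i\big(1\{y_i\le g(t)\}-F(\Delta_i)\big),\qquad\sigma_J^2=\sum_{i\in J}w_i^2 .$$
Then $\mathbb EZ_J=0$, $\mathbb EZ_J^2\asymp\sigma_J^2$ and $\mathbb EZ_J^4\le C\sigma_J^4$. Hölder's inequality gives $\mathbb E(Z_J)_\pm=\mathbb E|Z_J|/2\ge c\sigma_J$. By the Paley–Zygmund inequality, there is an absolute $\eta\in(0,1)$ such that $P(\pm Z_J\ge\eta\sigma_J)\ge\eta$ for either sign.

Let $q$ be a positive integer with $qW^2\le\sigma^2/2$. Adding indices one at a time, we can partition them into $q$ sets with $\sigma_J^2\ge\sigma^2/(2q)$. By independence, all $q$ sums deviate in the direction of $\mu(0)$ (in a fixed direction if $\mu(0)=0$) by at least $\eta\sigma_J$ with probability at least $\eta^q$. Thus
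$$P\{|\psi(0)|\ge\eta\sigma\sqrt{q/2}\}\ge\eta^q. \tag{4.12}$$
Also $\mathbb EU\le C\theta\rho_n$ and $\mathbb E\exp(U/W)\le\exp(2\mathbb EU/W)$. Markov's inequality therefore gives a constant $C_1$ such that
$$P\{U>C_1(\theta\rho_n+q\sigma^2)\}\le\eta^q/2. \tag{4.13}$$

Take $q=\lceil\{4C_1\theta\rho_n/(\eta\sigma)\}^2\rceil$. Then $\sigma\sqrt q\le C2^{-m_0/2}+C\rho_n$. For large $m_0$ and $n$, it follows that $qW^2\le\sigma^2/2$ and
$$C_1(\theta\rho_n+q\sigma^2)\le\tfrac12\eta\sigma\sqrt q<\eta\sigma\sqrt{q/2}.$$
By (4.12) and (4.13), $P\{|\psi(0)|>U\}\ge\eta^q/2$.

Since $h<Kh_n$, we have $q\le1+CK\theta^2\log n$. Put $\nu=1/(4\bar r+4)$, and fix $\theta$ so small that $\eta^q/2\ge n^{-\nu}$ for large $n$. By (4.10), at least $n^{2\nu}$ points were retained. The events $\{|\psi(0)|>U\}$ at these points are independent. Thus, outside an event of probability at most $\exp(-n^\nu)$, one of them occurs and $\|\hat g_m-g\|_I>\theta\rho_n$. A union bound over at most $\log_2n$ levels, together with Step 2, proves (i).

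(ii) Taking $x=0$ in (A4) shows that $\Pi(0)=1/2$. Since $g$ is Lipschitz, (A4) also gives, uniformly on $I$,
$$B_m(t)=\int E_m(t,s)\big[\Pi\{g(t)-g(s)\}-\Pi(0)\big]\,ds+O(\omega(h)).$$
The bracket is a $C^{\bar r}$ function of $s$ that vanishes at $s=t$. By Taylor's formula and polynomial reproduction, the integral is $O(h^{\bar r})$. Hence $\|B_m\|_I=O(\omega(h))$. For $h\asymp h_n$, both $\omega(h)$ and $\delta_m$ are $O(\rho_n)$, and Lemma 4.1 proves (ii). □

*Proof of Theorem 3.2* (i) Uniformly for $t\in I$ and $|s-t|\le Nh$,
$$F\{g(t)-g(s)\}=\tfrac12+f(0)g'(t)(t-s)+o(h).$$
Reproduction of degree one gives $\|B_m\|_I=o(h)$. Choose $h\asymp K_n(\log n/n)^{1/3}$, with $K_n\to\infty$ sufficiently slowly. Both terms in the upper bound of Lemma 4.1 are then $o\{(\log n/n)^{1/3}\}$.

(ii) Choose positive numbers $z_j$ with $z_{j+1}\ge z_j+1$, such that $\lambda_n\le1/(j+1)$ whenever $\log n\ge z_j$. Let $L(\exp(-z))$ equal $1/j$ at $z=z_j$, be linear in $z$ between these points, and equal $1$ for $z\le z_1$. Put $L(0)=0$. Then $L$ is continuous, nondecreasing and slowly varying at zero, and $L(1/n)\ge\lambda_n$ for large $n$.

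On a small neighbourhood of zero, set $f(x)=1+\operatorname{sign}(x)L(|x|)$. Extend $f$ to a continuous compactly supported density with mass $1/2$ on each half-line, placing the remaining mass so that the mean is zero. Near zero,
$$F(x)=\tfrac12+x+\omega(|x|),\qquad\omega(h)=\int_0^hL\sim hL(h).$$
Thus (A4) holds with $r=1$ and $\kappa(x)=|x|$. Since $h_n\ge1/n$ for large $n$,
$$\rho_n^3=\frac{\omega(h_n)}{h_n}\cdot\frac{\log n}n\ge\frac{\lambda_n}2\cdot\frac{\log n}n .$$
As $\lambda_n=o(\lambda_n^{1/3})$, Theorem 3.1(i) gives the assertion. □

*Proof of the assertion in Remark 3.4* The running median weights satisfy (4.1). Apart from two end cells of total weight $O(1/(nh))$, they equal $|A_i|/(2h)$ on one of at most $n^2$ blocks of consecutive indices, and vanish elsewhere. Apply (4.2) to these blocks. The proof of Lemma 4.1 then applies with stochastic term $\sqrt{\log n/(nh)}$. By symmetry of the errors, the bias term is
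$$\frac1{2h}\int_0^h\big[F\{g(t)-g(t+x)\}-F\{g(t-x)-g(t)\}\big]\,dx .$$
The two arguments of $F$ differ by $O(h^2)$, and $F$ is Lipschitz near zero, so this term is $O(h^2)$. Taking $h=(\log n/n)^{1/5}$ gives the stated rate. □
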